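\documentclass[final]{siamart171218}

\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\dom}{{\mathcal D}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rk}{rank}
\def\HS{{\rm HS}}

\title{Least squares projection matches every linear regularization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Regularization by projection solves an ill-posed equation by unpenalized least squares on a finite-dimensional subspace. It is known to be optimal when the subspaces, the forward operator and the source set are compatible. We prove that suitable subspaces exist without any compatibility assumption. For every compact operator and every linear reconstruction map there is a subspace on which least squares has at most $\sqrt{17}$ times the bias, at all unknowns simultaneously, and at most $3$ times the noise amplification. For every bounded source set, a single nested sequence of subspaces matches the best linear method at all noise levels, up to a universal constant. In statistical inverse learning, this makes the maximum likelihood estimator strong minimax optimal on every compact ellipsoid, for every forward operator and design measure that identify the unknown. An example shows that the usual stability condition on the subspaces has to be given up.
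\end{abstract}

\begin{keywords}
Regularization by projection, statistical inverse learning, linear estimators, minimax optimality.
\end{keywords}

\begin{AMS}
62C20, 62G08, 65J20, 47A52.
\end{AMS}

\section{Introduction}

The simplest way to stabilize an inverse problem is to restrict the unknown to a finite-dimensional subspace and fit the data by least squares. The method has no penalty and no filter, and its only free parameter is the subspace. It is also fragile: Seidman \cite{seidman} showed that it can diverge for exact data. Its theory therefore relies on assumptions that tie the subspaces to the forward operator and to the smoothness of the unknown. Under such assumptions, Helin \cite{helin} showed that for randomly sampled data it attains the rates known to be optimal for spectral regularization \cite{bm}.

This raises the question of what projection can achieve when the operator and the prior information are unrelated. One might expect that a penalty is then indispensable. We prove that it is not. Up to a universal constant, whatever a linear method achieves in a linear inverse problem is also achieved by least squares on a suitable subspace, and for a given source set the subspaces can be taken nested.

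We first fix the learning model. Let $\cH$ be a separable real Hilbert space of infinite dimension and let $\nu$, the \emph{design measure}, be a probability measure on a Borel set $\dom\subset\R^d$. The forward operator has the form
\begin{equation*}
(Af)(x)=\langle f,a_x\rangle,\qquad \norm{a_x}\leq 1,
\end{equation*}
with $x\mapsto a_x\in\cH$ measurable. This covers the setting of \cite{bm,helin}, where $A$ is a contraction into a reproducing kernel Hilbert space with kernel bounded by one. We observe
\begin{equation}
\label{eq:model}
y_n=(Af^\dagger)(x_n)+\delta\epsilon_n,\qquad n=1,\ldots,N,
\end{equation}
where $\delta>0$, the points $X=(x_n)_{n=1}^N$ have law $\nu$, the $\epsilon_n$ are standard normal, and all these variables are independent. We write $A_\nu$ for $A$ as a map into $L^2(\dom,\nu)$, so that $\norm{A_\nu}_\HS\leq1$, and set
\begin{equation*}
B_\nu=A_\nu^*A_\nu=\E\, a_{x_1}\otimes a_{x_1},\qquad B_X=\frac1N\sum_{n=1}^N a_{x_n}\otimes a_{x_n},\qquad \sigma=\frac{\delta}{\sqrt N}.
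\end{equation*}
For a finite-dimensional subspace $V\subset\cH$ with orthogonal projection $P_V$, the maximum likelihood (ML) estimator and its cut-off version from \cite{helin} are
\begin{equation*}
f_{V,N}=(P_VB_XP_V)^+\frac1N\sum_{n=1}^Ny_na_{x_n}\qquad\text{and}\qquad g^R_{V,N}=f_{V,N}\,{\bf 1}\{\norm{f_{V,N}}\leq R\},
\end{equation*}
where $^+$ denotes the pseudoinverse. A sequence $\{V_m\}_{m\geq0}$ of subspaces is \emph{admissible} if it is nested, $\dim V_m=m$ and its union is dense in $\cH$.

In \cite{helin} an admissible sequence $\{W_m\}$ with projections $P_m$ is given, the source set is
\begin{equation}
\label{eq:source}
\Theta(s,R_0)=\{f\in\cH \;|\; \norm{(I-P_m)f}\leq R_0(m+1)^{-s}\text{ for all }m\geq0\},
\end{equation}
and the operator is assumed to satisfy
\begin{equation}
\label{eq:compat}
\lambda_{\min}(P_mB_\nu|_{W_m})\geq D_1m^{-t}\quad\text{and}\quad \norm{(P_mB_\nu P_m)^+B_\nu(I-P_m)}\leq D_2
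\end{equation}
for all $m\geq1$. If $2s+1>t$, the estimator $g^R_{W_m,N}$ then converges at the rate $N^{-s/(2s+t+1)}$. We assume nothing like \eqref{eq:compat} and construct the subspaces instead.

Our first two theorems are deterministic. Let $K:\cH\to\cG$ be a compact operator into a separable real Hilbert space. We call $V\subset\cH$ a \emph{trial space} if it is finite-dimensional and $K$ is one-to-one on $V$. Its \emph{least squares map} $M_V:\cG\to\cH$ sends $g$ to the minimizer of $\norm{Kv-g}$ over $v\in V$.

\begin{theorem}
\label{thm:one}
For every bounded linear map $L:\cG\to\cH$ there is a trial space $V$ such that
\begin{equation}
\label{eq:bias}
\norm{f-M_VKf}\leq\sqrt{17}\,\norm{f-LKf}\qquad\text{for all } f\in\cH,
\end{equation}
and
\begin{equation}
\label{eq:noise}
\norm{M_V}\leq3\norm{L},\qquad \norm{M_V}_\HS\leq3\norm{L}_\HS .
\end{equation}
\end{theorem}

The operator norm measures the amplification of bounded noise, and the Hilbert--Schmidt norm that of white noise. In white noise of level $\sigma$, the mean squared error of $L$ is $\norm{f-LKf}^2+\sigma^2\norm{L}_\HS^2$. Hence that of $M_V$ is at most $17$ times as large, for every $f$ and every $\sigma$. The map $L$ may be Tikhonov regularization with any quadratic penalty, the posterior mean for any centered Gaussian prior, or a method that projects in both the domain and the range.

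To vary the noise level we want nested subspaces. Let $\norm{\cdot}_*$ be either the operator norm or the Hilbert--Schmidt norm, and write
\begin{equation*}
b_\Theta(L)=\sup_{f\in\Theta}\norm{f-LKf}.
\end{equation*}

\begin{theorem}
\label{thm:nested}
For every bounded non-empty set $\Theta\subset\cH$ there is a finite or infinite chain of trial spaces $\{0\}=U_0\subset U_1\subset\cdots$ with the following property. For every $L$ with $\norm{L}_*<\infty$ there is an index $k$ such that
\begin{equation*}
b_\Theta(M_{U_k})\leq144\,b_\Theta(L)\qquad\text{and}\qquad\norm{M_{U_k}}_*\leq8\norm{L}_*.
\end{equation*}
If $K$ is one-to-one and $\Theta$ is compact with dense linear span, then the $U_k$ are members of an admissible sequence.
\end{theorem}

We return to the model \eqref{eq:model}. A \emph{linear learning method} is an estimator $\hat f=\sum_ny_nw_n(X)$, where the weights $w_n:\dom^N\to\cH$ are arbitrary square integrable functions of the design.

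\begin{theorem}
\label{thm:learning}
Let $\hat f$ be a linear learning method.
\begin{itemize}
\item[(i)] For each design $X$ there is a subspace $V(X)$, depending only on $A$, $X$ and the weights, such that for all $f^\dagger\in\cH$ and $\delta>0$
\begin{equation*}
\E\big[\norm{f_{V(X),N}-f^\dagger}^2\,\big|\,X\big]\leq17\,\E\big[\norm{\hat f-f^\dagger}^2\,\big|\,X\big].
\end{equation*}
\item[(ii)] There is a deterministic subspace $V$, depending only on $A$, $\nu$ and the weights, such that for all $f^\dagger\in\cH$, $\delta>0$ and $R\geq2\norm{f^\dagger}$
\begin{equation*}
\E\norm{g^R_{V,N}-f^\dagger}^2\leq68\rho^2+5R^2\exp\Big(-\frac{\delta^2}{108\rho^2}\Big),\quad\text{where }\rho^2=\E\norm{\hat f-f^\dagger}^2.
\end{equation*}
\end{itemize}
\end{theorem}

Here and below $\exp(-c/0)=0$ for $c>0$. Finally, we compare with all estimators, linear or not. For $p>0$ let
\begin{equation*}
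\cR_{N,p}(\hat f,\Theta)=\sup_{f^\dagger\in\Theta}\big(\E\norm{\hat f-f^\dagger}^p\big)^{1/p},\qquad \cR^*_{N,p}(\Theta)=\inf_{\hat f}\cR_{N,p}(\hat f,\Theta).
\end{equation*}
The infimum runs over all measurable estimators, which may depend on $\nu$. By a compact ellipsoid we mean a set
\begin{equation*}
{\mathcal E}(S,R_0)=\{Su \;|\; \norm{u}\leq R_0\},
\end{equation*}
where $S:\cH\to\cH$ is compact, self-adjoint and one-to-one, with $\norm S\leq1$. No relation between $S$ and $A$ is assumed.

\begin{theorem}
\label{thm:minimax}
Let $A_\nu$ be one-to-one. For every $p>0$ the following holds with a constant $C_p$ that depends only on $p$.
\begin{itemize}
\item[(i)] Let $\Theta={\mathcal E}(S,R_0)$. There are an admissible sequence $\{V_m\}$, depending only on $A_\nu$ and $S$, and a parameter choice $m=m(\sigma/R_0)$ such that $\hat f=g^{2R_0}_{V_m,N}$ satisfies
\begin{equation}
\label{eq:strong}
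\sup_{(\delta,R_0)\in\R_+^2}\limsup_{N\to\infty}\frac{\cR_{N,p}(\hat f,\Theta)}{\cR^*_{N,p}(\Theta)}\leq C_p.
\end{equation}
For every finite $N$, the quotient is at most $C_p(1+R_0/\delta)$.
\item[(ii)] The same two bounds hold for $\hat f=f_{\hat V,N}$, without cut-off, where the subspace $\hat V$ is selected using $A$, $\Theta$, $\delta$ and $X$, but not $\nu$.
\item[(iii)] For $\Theta=\Theta(s,R_0)$ with any $s>0$ and any admissible $\{W_m\}$, the two estimators built for this set satisfy \eqref{eq:strong} with the denominator multiplied by $2^s\sqrt{\log\log N}$.
\end{itemize}
\end{theorem}

\begin{remark}
The optimality in theorem \ref{thm:minimax} holds for each individual operator and design measure, whatever the degree of ill-posedness. In \cite{bm,helin} it refers to the worst case over a class with polynomial decay.

The new subspaces cannot in general satisfy the second condition in \eqref{eq:compat}. That condition says that the maps $M_{W_m}A_\nu$ are uniformly bounded, and it is what excludes Seidman's example. In proposition \ref{prop:example} we give a problem where every linear method with such a uniform bound converges at best logarithmically, while least squares on the subspaces of theorem \ref{thm:minimax} converges at least as fast as $N^{-1/7}$.
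\end{remark}

\subsection{Literature overview}

For the deterministic theory of regularization by projection we refer to \cite{natterer,seidman,ehn,kindermann}. Math\'e and Pereverzev \cite{mp} proved optimality of projection schemes in white noise for operators acting along a Hilbert scale. Subspaces spanned by training data are studied in \cite{aks}. The stability of least squares with random samples is analyzed in \cite{cdl}, and our section \ref{sec:error} refines the perturbation argument of \cite[Section 3]{helin}.

The closest predecessors of theorems \ref{thm:one} and \ref{thm:nested} concern commuting operators. Donoho, Liu and MacGibbon \cite{dlm} showed that truncated series estimators are within a constant of linear and of minimax estimators on orthosymmetric, quadratically convex sets. Ding and Math\'e \cite{dm} obtained the corresponding result for spectral cut-off on ellipsoids aligned with the singular vectors of $K$. Dhillon et al.\ \cite{dfku} proved that least squares on principal components has at most four times the fixed-design prediction risk of ridge regression. Recently Kim et al.\ \cite{kim} compared principal component regression with all monotone spectral filters under random design. In all these results the subspace is found by rounding filter factors to $0$ or $1$ in a distinguished basis. For a general pair $K$, $L$ there is no such basis. Lemma \ref{lem:key} below replaces the rounding. Its use of spectral bands is borrowed from the classical proof of the Weyl--von Neumann theorem \cite[Chapter X]{kato}. A related statement with a contraction in place of a projection is used in quantum information theory \cite{dr}.

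Without commutativity, near-optimality has been established for general linear estimators. Juditsky and Nemirovski \cite{jn} treat intersections of ellipsoids, up to logarithmic factors. Pathak, Wainwright and Xiao \cite{pwx} show that a generalized ridge estimator is minimax up to a constant on an ellipsoid, for random linear observations. Our lower bound follows the Gaussian prior method of these papers, which goes back to Pinsker \cite{pinsker}. We include its proof for completeness. What is new in theorem \ref{thm:minimax} is that the bound is attained by unpenalized least squares on nested subspaces.

Section \ref{sec:prelim} collects the tools. Theorems \ref{thm:one} and \ref{thm:nested} are proved in section \ref{sec:construction}, theorem \ref{thm:learning} in section \ref{sec:error}, and theorem \ref{thm:minimax} in section \ref{sec:minimax}, which ends with the example. Section \ref{sec:conclusions} concludes.

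\section{Mathematical preliminaries}
\label{sec:prelim}

For a trial space $V$, the map $M_V$ is the unique map into $V$ for which $KM_V$ is the orthogonal projection onto $KV$. In particular, $M_VKv=v$ for $v\in V$.

We write $M_r\rightharpoonup M$ for convergence in the weak operator topology. Since our spaces are separable, every bounded sequence of operators has a subsequence that converges in this sense. Both $\norm\cdot$ and $\norm\cdot_\HS$ are lower semicontinuous under this convergence. If $M_r\rightharpoonup M$ and $K_r\to K$ in norm, then $M_rK_rf$ tends weakly to $MKf$, so
\begin{equation}
\label{eq:lsc}
\norm{f-MKf}\leq\liminf_{r\to\infty}\norm{f-M_rK_rf}.
\end{equation}
The next lemma reduces our constructions to operators of finite rank.

\begin{lemma}
\label{lem:closed}
Let $K_r\to K$ in norm, with $K$ compact. Let $M_r$ be the least squares map of a trial space $V_r$ for $K_r$, and suppose $M_r\rightharpoonup M$. Then $M$ is the least squares map of a trial space $V$ for $K$. If $V_r'\supset V_r$ is a second such sequence, with $M_r'\rightharpoonup M'=M_{V'}$, then $V'\supset V$.
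\end{lemma}

\begin{proof}
By compactness of $K$, we have $K_rM_rg\to KMg$ in norm for every $g$. Hence $KM$ is self-adjoint, and the identity $M_r'K_rM_r=M_r$ passes to the limit as $M'KM=M$. The special case $V_r'=V_r$ gives $MKM=M$. Thus $KM$ is a compact orthogonal projection and has finite rank. It follows that $V=\ran M$ is finite-dimensional, that $MKv=v$ on $V$, and that $KM$ projects onto $KV$. So $M=M_V$. Finally, $M'KM=M$ implies $V\subset V'$.
\end{proof}

We use Bernstein's inequality in Hilbert space and a classical minimax theorem.

\begin{theorem}[{\cite{ps}}]
\label{thm:bernstein}
Let $\xi_1,\ldots,\xi_N$ be independent centered random variables in a separable Hilbert space with $\E\norm{\xi_n}^q\leq\frac12q!\,vH^{q-2}$ for all integers $q\geq2$. Then for $u>0$
\begin{equation*}
\Prob\Big(\Big\|\frac1N\sum_{n=1}^N\xi_n\Big\|\geq u\Big)\leq2\exp\Big(-\frac{Nu^2}{2(v+Hu)}\Big).
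\end{equation*}
\end{theorem}

\begin{theorem}[{\cite{fan}}]
\label{thm:fan}
Let $\mathcal L$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal P$ be a convex set. If $\Psi:{\mathcal L}\times{\mathcal P}\to\R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\min_{\mathcal L}\sup_{\mathcal P}\Psi=\sup_{\mathcal P}\min_{\mathcal L}\Psi$.
\end{theorem}

Finally, let $\zeta$ be a Gaussian vector in $\cH$ with $\E\norm\zeta^2=\varsigma^2$. Then $\E\norm\zeta^4\leq3\varsigma^4$. If $\zeta$ is centered, then also
\begin{equation}
\label{eq:gauss}
(\E\norm\zeta^p)^{1/p}\leq\sqrt p\,\varsigma\quad(p\geq2),\qquad\Prob(\norm\zeta>u\varsigma)\leq\sqrt2\,e^{-u^2/4}\quad(u>0).
\end{equation}
The moment bounds follow from the scalar case by Minkowski's inequality. For the tail bound, note that $\norm\zeta^2/\varsigma^2$ is a convex combination of $\chi^2_1$ variables, so $\E\exp(\norm\zeta^2/4\varsigma^2)\leq\sqrt2$ by Jensen's inequality.

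\section{Construction of the subspaces}
\label{sec:construction}

The construction rests on the following lemma. For commuting operators it is Markov's inequality, with $\Pi$ the projection onto the joint eigenvectors on which $G\geq\Omega$. In the general case it is essential that the right-hand sides in \eqref{eq:key1} contain $\Omega$ itself rather than $\Delta\Omega\Delta$, and that the constants depend neither on the dimension nor on condition numbers.

\begin{lemma}
\label{lem:key}
Let $\Omega$ and $G$ be positive semidefinite operators on a finite-dimensional Hilbert space. There is an orthogonal projection $\Pi$ such that, with $\Delta=I-\Pi$,
\begin{gather}
\Delta\Omega\Delta\leq4\Omega,\qquad\Delta G\Delta\leq4\Omega,\label{eq:key1}\\
\tr(\Pi\Omega\Pi)\leq4\tr G,\qquad\norm{\Pi\Omega\Pi}\leq4\norm G.\label{eq:key2}
\end{gather}
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $E_j$ be the spectral projection of $\Omega$ for the interval $(4^j,4^{j+1}]$, and let $F_j$ be that of $G$ for $(4^{j+1}/3,\infty)$. Let $\Delta_j$ be the orthogonal projection onto $\ran E_j\cap\ker F_j$. The $\Delta_j$ have mutually orthogonal ranges. Put $\Delta=\sum_j\Delta_j$ and $\Pi=I-\Delta$.

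Since $\Omega$ commutes with every $E_j$,
\begin{equation*}
\Pi\Omega\Pi=\sum_j(E_j-\Delta_j)\Omega(E_j-\Delta_j)\leq\sum_j4^{j+1}(E_j-\Delta_j).
\end{equation*}
Moreover $\rk(E_j-\Delta_j)\leq\rk F_j$. Summing over the eigenvalues $\gamma$ of $G$, with multiplicity, we get
\begin{equation*}
\tr(\Pi\Omega\Pi)\leq\sum_j4^{j+1}\rk F_j=\sum_\gamma\;\sum_{j:\,4^{j+1}<3\gamma}4^{j+1}\leq4\tr G.
\end{equation*}
Also $E_j\neq\Delta_j$ only if $4^{j+1}<3\norm G$. This proves \eqref{eq:key2}.

Now fix a vector $g$ and let $z_j=2^j\norm{\Delta_jg}$. Then
\begin{equation*}
\sum_jz_j^2\leq\sum_j4^j\norm{E_jg}^2\leq\langle\Omega g,g\rangle.
\end{equation*}
The first inequality in \eqref{eq:key1} follows from
\begin{equation*}
\langle\Omega\Delta g,\Delta g\rangle=\sum_j\langle\Omega\Delta_jg,\Delta_jg\rangle\leq4\sum_jz_j^2 .
\end{equation*}
For the second, $F_j\Delta_j=0$ gives $\norm{G\Delta_j}\leq4^{j+1}/3$. Letting $G$ act on the factor with the smaller index, we obtain
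\begin{equation*}
|\langle G\Delta_ig,\Delta_jg\rangle|\leq\tfrac43\,4^{\min(i,j)}\norm{\Delta_ig}\norm{\Delta_jg}=\tfrac43\,2^{-|i-j|}z_iz_j.
\end{equation*}
Since $z_iz_j\leq(z_i^2+z_j^2)/2$ and $\sum_{l\in\mathbb Z}2^{-|l|}=3$, summation over $i$ and $j$ gives $\langle G\Delta g,\Delta g\rangle\leq4\sum_jz_j^2$.
\end{proof}

Suppose for the moment that $K$ has finite rank. Given $L$, define on $\ran K$ the map
\begin{equation}
\label{eq:T}
T=K^++P_{\ker K}L .
\end{equation}
Then $KT=I$ on $\ran K$, so $f-TKf\in\ker K$ for every $f$. On the other hand, $T-L$ takes values in $(\ker K)^\perp$. Therefore
\begin{equation}
\label{eq:pyth}
\norm{f-LKf}^2=\norm{f-TKf}^2+\norm{(T-L)Kf}^2.
\end{equation}
If $\Pi$ is an orthogonal projection of $\cG$ onto a subspace of $\ran K$, then $KT\Pi=\Pi$. Hence $V=\ran(T\Pi)$ is a trial space with $M_V=T\Pi$.

{\bf Proof of theorem \ref{thm:one}.}
Let $K$ have finite rank. Apply lemma \ref{lem:key} on $\ran K$ to the operators with quadratic forms
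\begin{equation*}
\langle\Omega g,g\rangle=\norm{(T-L)g}^2,\qquad\langle Gg,g\rangle=\norm{Lg}^2,
\end{equation*}
and let $V=\ran(T\Pi)$. By \eqref{eq:key2}, in both norms,
\begin{equation*}
\norm{M_V}_*\leq\norm{L\Pi}_*+\norm{(T-L)\Pi}_*\leq3\norm L_*.
\end{equation*}
For $g=Kf$, inequality \eqref{eq:key1} gives
\begin{align*}
\norm{f-M_VKf}&\leq\norm{f-Tg}+\norm{(T-L)\Delta g}+\norm{L\Delta g}\\
&\leq\norm{f-Tg}+4\norm{(T-L)g}.
\end{align*}
Now \eqref{eq:bias} follows from \eqref{eq:pyth} and the Cauchy--Schwarz inequality.

For general $K$, choose finite-rank operators $K_r\to K$ and apply the above to $K_r$ and $L$. The resulting least squares maps have norm at most $3\norm L$, so a subsequence converges weakly. By lemma \ref{lem:closed} the limit is a least squares map for $K$. It satisfies \eqref{eq:bias} by \eqref{eq:lsc}, and \eqref{eq:noise} by lower semicontinuity.
\hfill$\square$

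Nested subspaces cannot be obtained by adding up the spaces from theorem \ref{thm:one}, because $M_{V+V'}$ can be arbitrarily large while $M_V$ and $M_{V'}$ stay bounded. We proceed in the other direction, from fine to coarse. At each step the operator $G$ records all the coarser maps, so that their action on the discarded directions stays under control.

\begin{proposition}
\label{prop:chain}
Let $L_0,L_1,\ldots$ be a finite or infinite sequence of maps with $\norm{L_k}_*\leq v_k<\infty$ and $v_{k+1}\geq2v_k$. Then there are trial spaces $U_0\subset U_1\subset\cdots$ such that, for all $k$ and all $f\in\cH$,
\begin{equation}
\label{eq:chain}
\norm{M_{U_k}}_*\leq4v_k\qquad\text{and}\qquad\norm{f-M_{U_k}Kf}\leq\sum_{l\geq k}6^{l-k+1}\norm{f-L_lKf}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $K$ has finite rank and that the sequence ends with $L_J$. Define $T$ by \eqref{eq:T} with $L=L_J$, and let $\Pi_{J+1}$ be the orthogonal projection onto $\ran K$. For $k=J,\ldots,0$, apply lemma \ref{lem:key} on $\ran\Pi_{k+1}$ to the forms
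\begin{equation*}
\langle\Omega g,g\rangle=\norm{(T-L_k)g}^2,\qquad\langle Gg,g\rangle=\sum_{j\leq k}\norm{L_jg}^2.
\end{equation*}
This gives projections $\Pi_k\leq\Pi_{k+1}$ and nested trial spaces $U_k=\ran(T\Pi_k)$. Since $\sum_{j\leq k}v_j^2\leq\frac43v_k^2$, inequality \eqref{eq:key2} yields $\norm{(T-L_k)\Pi_k}_*\leq3v_k$. Hence $\norm{T\Pi_k}_*\leq4v_k$.

Fix $f$ and write
\begin{equation*}
g=Kf,\quad g_k=(\Pi_{k+1}-\Pi_k)g,\quad\alpha_k=\norm{(T-L_k)\Pi_{k+1}g},\quad\beta_k=\norm{f-L_kg}.
\end{equation*}
Applying \eqref{eq:key1} to the vector $\Pi_{k+1}g$ gives
\begin{equation*}
\norm{(T-L_k)g_k}\leq2\alpha_k\qquad\text{and}\qquad\sum_{j\leq k}\norm{L_jg_k}^2\leq4\alpha_k^2 .
\end{equation*}
Consequently,
\begin{equation}
\label{eq:incr}
\norm{Tg_k}\leq4\alpha_k\quad\text{and}\quad\norm{(T-L_j)g_k}\leq(2+2\sqrt2)\alpha_k\leq5\alpha_k\quad\text{for }j<k.
\end{equation}
Put $\Sigma_k=\norm{f-Tg}+5\sum_{l=k}^J\alpha_l$. Since $\Pi_kg=g-\sum_{l\geq k}g_l$, the bounds \eqref{eq:incr} imply $\norm{f-T\Pi_kg}\leq\Sigma_k$ and, for $k<J$,
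\begin{equation*}
\alpha_k\leq\norm{(T-L_k)g}+5\sum_{l>k}\alpha_l\leq\beta_k+\Sigma_{k+1}.
\end{equation*}
Thus $\Sigma_k\leq5\beta_k+6\Sigma_{k+1}$. By \eqref{eq:pyth} we also have $\Sigma_J\leq6\beta_J$. Downward induction proves \eqref{eq:chain}.

For compact $K$ and finite $J$, pass to the limit along finite-rank $K_r\to K$ as in the proof of theorem \ref{thm:one}. The inclusions are preserved by lemma \ref{lem:closed}. For an infinite sequence, let $J\to\infty$ along a diagonal subsequence on which the least squares maps converge weakly for every $k$, and apply \eqref{eq:lsc} and lemma \ref{lem:closed} with $K_r=K$.
\end{proof}

{\bf Proof of theorem \ref{thm:nested}.}
We may assume $\Theta\neq\{0\}$. For $v\geq0$ let
\begin{equation*}
\phi(v)=\min\{b_\Theta(L) \;|\; \norm L_*\leq v\}.
\end{equation*}
The minimum exists by weak compactness and \eqref{eq:lsc}. The function $\phi$ is non-increasing. It is also continuous, since rescaling a minimizer gives $\phi(v)\leq\phi(w)+(w-v)\norm K\phi(0)$ for $v<w$.

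Set $v_0=0$ and let $v_{k+1}$ be the smallest $v\geq2v_k$ with $\phi(v)\leq\phi(v_k)/12$. Stop if there is no such $v$. As $\phi(0)>0$, an infinite sequence has $v_1>0$ and $v_k\to\infty$. Apply proposition \ref{prop:chain} to minimizers $L_k$ for $\phi(v_k)$. We obtain
\begin{equation}
\label{eq:grid}
\norm{M_{U_k}}_*\leq4v_k,\qquad b_\Theta(M_{U_k})\leq\sum_{i\geq0}6^{i+1}12^{-i}\phi(v_k)=12\phi(v_k).
\end{equation}
In particular $U_0=\{0\}$.

Given $L$, let $v=\norm L_*$ and let $k$ be the last index with $v_k\leq v$. If $\phi(v)>\phi(v_k)/12$, then $U_k$ has the required properties by \eqref{eq:grid}. Otherwise $v_{k+1}$ exists and is at most $\max(v,2v_k)$, so $v<v_{k+1}\leq2v$. Then $\phi(v_{k+1})\leq b_\Theta(L)$, and $U_{k+1}$ has the required properties.

Now let $K$ be one-to-one and $\Theta$ compact. For the truncated singular value decompositions $L$, the projections $LK$ converge strongly to $I$, and hence uniformly on $\Theta$. So $\phi(v)\to0$, the recursion does not stop, and $b_\Theta(M_{U_k})\to0$. The closure of $\bigcup_kU_k$ therefore contains $\Theta$, and equals $\cH$ if $\Theta$ has dense span. Deleting repetitions and inserting intermediate subspaces gives an admissible sequence.
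\hfill$\square$

\begin{remark}
One chain can also serve a whole scale of smoothness classes. Let $(L_v)_{v\geq1}$ be a linear regularization method with $\norm{L_v}_*\leq v$. Fix $0<\eta\leq1$ and apply proposition \ref{prop:chain} to the maps $L_{v_k}$ with $v_k=12^{k/\eta}$. If $\norm{f-L_vKf}\leq cv^{-\kappa}$ for all $v$, with some $\kappa\geq\eta$, then $\norm{f-M_{U_k}Kf}\leq12cv_k^{-\kappa}$ for all $k$. The chain depends neither on $f$ nor on $\kappa$.
\end{remark}

\section{Expected reconstruction error}
\label{sec:error}

From now on $K=A_\nu$, unless stated otherwise. For a trial space $V$ let $B_V=P_VB_\nu P_V$. Then $M_V=B_V^+A_\nu^*$, and we write
\begin{equation*}
Q_V=M_VA_\nu=B_V^+B_\nu,\qquad\tau_V=\norm{M_V}_\HS^2=\tr B_V^+.
\end{equation*}
The empirical counterparts, defined for every finite-dimensional $V$, are
\begin{equation*}
B_{V,X}=P_VB_XP_V,\qquad Q_{V,X}=B_{V,X}^+B_X,\qquad\tau_{V,X}=\tr B_{V,X}^+.
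\end{equation*}
By \eqref{eq:model},
\begin{equation}
\label{eq:decomp}
f_{V,N}=Q_{V,X}f^\dagger+\zeta,\qquad\text{where }\zeta\sim{\mathcal N}(0,\sigma^2B_{V,X}^+)\text{ given }X.
\end{equation}
We have no uniform bound on $\norm{Q_V}$. The next lemma shows that none is needed: sampling at most doubles the bias as soon as $\tau_V/N$ is small.

\begin{lemma}
\label{lem:sampling}
For every trial space $V$ there is an event ${\mathcal A}_V$, determined by $X$, with $\Prob({\mathcal A}_V^c)\leq2\exp(-N/(12\tau_V))$, on which
\begin{equation*}
\tau_{V,X}\leq2\tau_V\qquad\text{and}\qquad\norm{f-Q_{V,X}f}\leq2\norm{f-Q_Vf}\quad\text{for all }f\in\cH.
\end{equation*}
\end{lemma}

\begin{proof}
The case $V=\{0\}$ is trivial. Let $Z=B_V^+(B_X-B_\nu)$ and ${\mathcal A}_V=\{\norm Z_\HS\leq1/2\}$. The operator $Z$ is the average of $\xi_n-\E\xi_n$, where $\xi_n=B_V^+(a_{x_n}\otimes a_{x_n})$. We have
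\begin{equation*}
\norm{\xi_n}_\HS\leq\norm{B_V^+a_{x_n}}\leq\tau_V,\qquad\E\norm{\xi_n}_\HS^2\leq\tr(B_V^+B_\nu B_V^+)=\tau_V.
\end{equation*}
Hence $\E\norm{\xi_n-\E\xi_n}_\HS^q\leq\tau_V(2\tau_V)^{q-2}$. Since $2^{q-2}\leq q!/2$, theorem \ref{thm:bernstein} applies with $v=H=\tau_V$ and gives the probability bound.

Assume that ${\mathcal A}_V$ occurs. On $V$ we have $B_V^{-1}B_{V,X}=I+Z|_V$. This operator is similar to $B_V^{-1/2}B_{V,X}B_V^{-1/2}$, whose eigenvalues are therefore at least $1/2$. Thus $B_{V,X}\geq B_V/2$ and $\tau_{V,X}\leq2\tau_V$.

Let $w=f-Q_{V,X}f$. The normal equation $P_VB_Xw=0$ gives $Zw=-Q_Vw$. As $f-w\in V$ and $Q_V$ fixes $V$,
\begin{equation*}
(I+Z)w=w-Q_Vw=f-Q_Vf.
\end{equation*}
Since $\norm Z\leq1/2$, it follows that $\norm w\leq2\norm{f-Q_Vf}$.
\end{proof}

\begin{proposition}
\label{prop:error}
Let $V$ be a trial space, $R\geq2\norm{f^\dagger}$ and $\beta=\norm{f^\dagger-Q_Vf^\dagger}$. Then
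\begin{equation}
\label{eq:mse}
\E\norm{g^R_{V,N}-f^\dagger}^2\leq4\beta^2+2\sigma^2\tau_V+5R^2e^{-N/(12\tau_V)},
\end{equation}
and for $p\geq2$
\begin{equation}
\label{eq:lp}
\big(\E\norm{g^R_{V,N}-f^\dagger}^p\big)^{1/p}\leq2\beta+\sigma\sqrt{2p\,\tau_V}+3Re^{-N/(12p\tau_V)}.
\end{equation}
\end{proposition}

\begin{proof}
If $\norm{f_{V,N}}>R$, then $\norm{f_{V,N}-f^\dagger}\geq\norm{f^\dagger}$. So the cut-off never increases the error. On ${\mathcal A}_V$ we condition on $X$ and use \eqref{eq:decomp}, lemma \ref{lem:sampling} and \eqref{eq:gauss}. This gives the first two terms in each bound. On the complement the error is at most $3R/2$, which gives the last term.
\end{proof}

Under \eqref{eq:source} and \eqref{eq:compat} we have $\beta\leq(1+D_2)R_0m^{-s}$ and $\tau_V\leq m^{t+1}/D_1$ for $V=W_m$. So \eqref{eq:lp} also recovers the upper rate of \cite{helin}, without the restriction $2s+1>t$.

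{\bf Proof of theorem \ref{thm:learning}.}
For (i), fix $X$ and apply theorem \ref{thm:one} with $\cG=\R^N$, $Kf=((Af)(x_n))_{n=1}^N$ and $Ly=\sum_ny_nw_n(X)$. The conditional mean squared error of $\hat f$ is $\norm{f^\dagger-LKf^\dagger}^2+\delta^2\norm L_\HS^2$. That of $f_{V,N}$ is the same expression with $M_V$ in place of $L$.

For (ii), let $\omega^2=\sum_n\E\norm{w_n(X)}^2$ and define $L:L^2(\dom,\nu)\to\cH$ by
\begin{equation*}
Lh=\sum_{n=1}^N\E\,[h(x_n)w_n(X)].
\end{equation*}
Then $LA_\nu f^\dagger=\E\hat f$. By Bessel's inequality, the $n$th summand has squared Hilbert--Schmidt norm at most $\E\norm{w_n(X)}^2$. Hence $\norm L_\HS^2\leq N\omega^2$. Conditioning on $X$ and using Jensen's inequality, we find
\begin{equation}
\label{eq:average}
\rho^2\geq\norm{f^\dagger-\E\hat f}^2+\delta^2\omega^2\geq\norm{f^\dagger-LA_\nu f^\dagger}^2+\sigma^2\norm L_\HS^2.
\end{equation}
Let $V$ be the trial space that theorem \ref{thm:one} assigns to $L$. By \eqref{eq:average}, it satisfies $4\beta^2+2\sigma^2\tau_V\leq68\rho^2$ and $\tau_V/N\leq9\rho^2/\delta^2$. The claim now follows from \eqref{eq:mse}.
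\hfill$\square$

\section{Minimax optimality}
\label{sec:minimax}

\subsection{Preliminaries}

Both the upper and the lower bound are expressed through
\begin{equation*}
\ell(\Theta)=\inf_L\big(b_\Theta(L)+\sigma\norm L_\HS\big).
\end{equation*}
Since $\norm f\leq\norm{f-LA_\nu f}+\norm L_\HS\norm f$, we have
\begin{equation}
\label{eq:positive}
\ell(\Theta)\geq\norm f\qquad\text{whenever }f\in\Theta\text{ and }\norm f\leq\sigma.
\end{equation}
For a finitely supported probability measure $\pi=\sum_{i=1}^r\pi_i\delta_{f_i}$ on $\Theta$, define $F_\pi:\R^r\to\cH$ by $F_\pi\gamma=\sum_i\sqrt{\pi_i}\gamma_if_i$. Below, $\gamma$ is a standard normal vector.

\begin{proposition}
\label{prop:lower}
Let $\Theta$ be closed and bounded, with $\ell=\ell(\Theta)>0$. Suppose that $0<\theta\leq1$ satisfies $\Prob(\theta F_\pi\gamma\notin\Theta)\leq1/48$ for every such $\pi$. Then for all $p>0$
\begin{equation*}
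\cR^*_{N,p}(\Theta)\geq48^{-1/p}\,\theta\ell/4.
\end{equation*}
\end{proposition}

\begin{proof}
We first select a prior. Let
\begin{equation*}
\Psi(L,\pi)=\int\norm{f-LA_\nu f}^2\,\pi(df)+\sigma^2\norm L_\HS^2,
\end{equation*}
and let $\mathcal L$ be the Hilbert--Schmidt ball of radius $b_\Theta(0)/\sigma$ with its weak topology. For every $L$ we have $\sup_\pi\Psi(L,\pi)\geq\ell^2/2$. By theorem \ref{thm:fan} there is a $\pi$ with $\Psi(L,\pi)\geq\ell^2/4$ for all $L\in\mathcal L$. The same bound holds outside $\mathcal L$, where $\Psi(L,\pi)\geq\Psi(0,\pi)$. Write $F=F_\pi$ and
\begin{equation*}
\psi(B)=\tr\big[F(I+\sigma^{-2}F^*BF)^{-1}F^*\big].
\end{equation*}
Take $H=F^*B_\nu F$ and $L=F(\sigma^2+H)^{-1}F^*A_\nu^*$. Then $(I-LA_\nu)F=\sigma^2F(\sigma^2+H)^{-1}$, and so
\begin{equation*}
\ell^2/4\leq\Psi(L,\pi)=\tr\big[F(\sigma^4+\sigma^2H)(\sigma^2+H)^{-2}F^*\big]=\psi(B_\nu).
\end{equation*}

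Next we pass to the random design. By the Cauchy--Schwarz inequality,
\begin{equation*}
1/\psi(B)=\min\big\{\tr[Y(I+\sigma^{-2}F^*BF)Y^*] \;\big|\; Y:\R^r\to\cH,\ \tr(FY^*)=1\big\}.
\end{equation*}
This is a minimum of affine functions of $B$, so $\E[1/\psi(B_X)]\leq1/\psi(B_\nu)$. By Markov's inequality, $\psi(B_X)\geq\ell^2/8$ with probability at least $1/2$.

Now draw $f^\dagger=\theta F\gamma$ independently of the design and the noise. Given the data, $f^\dagger$ is Gaussian with covariance $\theta^2F(I+\theta^2\sigma^{-2}F^*B_XF)^{-1}F^*$, whose trace is at least $\theta^2\psi(B_X)$. For any estimator $\hat f$, the error $f^\dagger-\hat f$ is then conditionally Gaussian with second moment at least $\theta^2\psi(B_X)$. The fourth moment bound of section \ref{sec:prelim} and the Paley--Zygmund inequality give
\begin{equation*}
\Prob\big(\norm{\hat f-f^\dagger}^2\geq\theta^2\psi(B_X)/2\;\big|\;X,y\big)\geq1/12.
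\end{equation*}
Thus $\norm{\hat f-f^\dagger}\geq\theta\ell/4$ with probability at least $1/24$. With probability at least $1/48$, this holds together with $f^\dagger\in\Theta$. The claim follows.
\end{proof}

\subsection{Proof of strong minimax optimality}

We combine proposition \ref{prop:lower} with theorem \ref{thm:nested} and the estimates of section \ref{sec:error}.

{\bf Proof of theorem \ref{thm:minimax}.}
In all cases $\Theta=R_0\Theta_1$, where $\Theta_1$ is a compact, convex and symmetric subset of the unit ball with dense span. By \eqref{eq:positive}, $\ell=\ell(\Theta)$ is positive. Moreover $\ell\to0$ as $N\to\infty$, because $\phi(v)\to0$ in the proof of theorem \ref{thm:nested}. We first show that both estimators satisfy
\begin{equation}
\label{eq:upper}
\cR_{N,p}(\hat f,\Theta)\leq C_p\ell+C_pR_0\exp(-c_p\delta^2/\ell^2),
\end{equation}
with positive constants depending only on $p$. It suffices to treat $p\geq2$.

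\emph{Nested subspaces.} Let $\{V_m\}$ be the admissible sequence that theorem \ref{thm:nested} gives for $\Theta_1$ and the Hilbert--Schmidt norm. Since $b_\Theta=R_0b_{\Theta_1}$, there is an index $m=m(\sigma/R_0)$ for which $V=V_m$ satisfies
\begin{equation}
\label{eq:choice}
b_\Theta(M_V)+\sigma\sqrt{\tau_V}<145\,\ell.
\end{equation}
In particular $\tau_V/N\leq145^2\ell^2/\delta^2$. So \eqref{eq:upper} follows from \eqref{eq:lp}.

\emph{Unknown design measure.} Fix a countable dense subset of $\cH$. Enumerate the family $\mathcal V$ of subspaces spanned by its finite subsets, including $\{0\}$. For $V\in\mathcal V$ put
\begin{equation*}
\Phi_X(V)=\sup_{f\in\Theta}\norm{f-Q_{V,X}f}+\sigma\sqrt{\tau_{V,X}}.
\end{equation*}
We have $\norm{Q_{V,X}}\leq\norm{B_{V,X}^+B_X^{1/2}}_\HS=\sqrt{\tau_{V,X}}$. The argument for \eqref{eq:positive} therefore shows that $\inf_{\mathcal V}\Phi_X>0$. Let $\hat V$ be the first member of $\mathcal V$ with $\Phi_X(\hat V)\leq2\inf_{\mathcal V}\Phi_X$. This choice is measurable in $X$ and does not use $\nu$. By \eqref{eq:decomp} and \eqref{eq:gauss}, for $f^\dagger\in\Theta$,
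\begin{equation*}
\E\big[\norm{f_{\hat V,N}-f^\dagger}^p\,\big|\,X\big]\leq p^{p/2}\,\Phi_X(\hat V)^p.
\end{equation*}
The map $M_V$ depends continuously, in the Hilbert--Schmidt norm, on a basis of $V$. Hence some $V\in\mathcal V$ satisfies \eqref{eq:choice}. On ${\mathcal A}_V$, lemma \ref{lem:sampling} gives $\Phi_X(\hat V)\leq2\Phi_X(V)\leq580\,\ell$. On the complement we use $\Phi_X(\hat V)\leq2\Phi_X(\{0\})\leq2R_0$. This proves \eqref{eq:upper} for the second estimator.

For fixed $\delta$ and $R_0$, the last term in \eqref{eq:upper} is $o(\ell)$ as $N\to\infty$. For every $N$ it is at most a constant depending on $p$ times $\ell R_0/\delta$, because $e^{-u^2}\leq1/u$. It remains to bound $\cR^*_{N,p}(\Theta)$ from below in terms of $\ell$.

\emph{Ellipsoids.} If $f_i=Su_i$ with $\norm{u_i}\leq R_0$, then $F_\pi\gamma=S\zeta$, where $\zeta=\sum_i\sqrt{\pi_i}\gamma_iu_i$ has $\E\norm\zeta^2\leq R_0^2$. By Markov's inequality, proposition \ref{prop:lower} applies with $\theta=1/7$. This proves (i) and (ii).

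\emph{Approximation classes.} Let $N$ be so large that $\sigma\leq R_0$. Put $n=\lceil(R_0/\sigma)^{1/s}\rceil$ and $\Theta'=\Theta\cap W_n$. For $f\in\Theta$ we have $P_nf\in\Theta'$ and $\norm{f-P_nf}\leq\sigma$. Hence $b_\Theta(L)\leq b_{\Theta'}(L)+(1+\norm L)\sigma$. A vector of norm $\sigma$ in $W_1$ belongs to $\Theta'$, so $\ell(\Theta')\geq\sigma$ by \eqref{eq:positive}. It follows that
\begin{equation*}
\ell\leq2\ell(\Theta')+\sigma\leq3\ell(\Theta').
\end{equation*}
Let $J=1+\lfloor\log_2n\rfloor$, $u=2\sqrt{\log(68J)}$ and $\theta=2^{-s}/u$. If $\pi$ is supported in $\Theta'$, then $F_\pi\gamma\in W_n$ and $\E\norm{(I-P_{2^j-1})F_\pi\gamma}^2\leq R_0^22^{-2js}$. By \eqref{eq:gauss}, outside an event of probability at most $\sqrt2/68<1/48$,
\begin{equation*}
\norm{(I-P_{2^j-1})\theta F_\pi\gamma}\leq R_02^{-(j+1)s}\qquad\text{for }0\leq j<J.
\end{equation*}
Every $m<n$ satisfies $2^j\leq m+1<2^{j+1}$ for one of these $j$. So these inequalities imply $\theta F_\pi\gamma\in\Theta'$. Proposition \ref{prop:lower} now gives
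\begin{equation*}
\cR^*_{N,p}(\Theta)\geq\cR^*_{N,p}(\Theta')\geq\frac{48^{-1/p}\,\ell}{24\cdot2^s\sqrt{\log(68J)}}.
\end{equation*}
Since $\log(68J)/\log\log N\to1$, this proves (iii).
\hfill$\square$

\subsection{Optimal subspaces can be necessarily unstable}

In the following example, prior information couples a badly observed component of the unknown to a much smaller but well observed one.

\begin{proposition}
\label{prop:example}
There are $A$, $\nu$ and $\Theta={\mathcal E}(S,1)$ such that, for fixed $\delta$, the estimators of theorem \ref{thm:minimax} have risk $O(N^{-1/7})$, whereas for every $D>0$ and all sufficiently large $N$
\begin{equation}
\label{eq:slow}
\inf\big\{b_\Theta(L)+\sigma\norm L \;\big|\; \norm{LA_\nu}\leq D\big\}\geq\frac1{2\log N}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\nu$ be Lebesgue measure on $[0,1]$, let $\{u_j,u_j'\}_{j\geq1}$ be an orthonormal basis of $\cH$, and set
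\begin{equation*}
(Au_j)(x)=\frac{\cos2\pi jx}{2j},\qquad(Au_j')(x)=\frac{\sin2\pi jx}{2e^j}.
\end{equation*}
Then $\norm{a_x}\leq1$ and $A_\nu$ is one-to-one. Let $z_j$ and $z_j'$ be the unit vectors in the directions $u_j'+u_j/j$ and $u_j-u_j'/j$. They form another orthonormal basis. Define $Sz_j=z_j/j$ and $Sz_j'=e^{-2j}z_j'$.

For $m\geq2$, let $L$ vanish on $(\ran A_\nu)^\perp$ and let $LA_\nu$ act on the plane spanned by $u_j,u_j'$ as follows. It is the identity for $j\leq\log m$, the map $f\mapsto\langle f,u_j\rangle(u_j+ju_j')$ for $\log m<j\leq m$, and zero for $j>m$. In the middle range $LA_\nu z_j=z_j$ and $\norm{z_j'-LA_\nu z_j'}\leq2j$. Therefore
\begin{equation*}
b_\Theta(L)=\norm{(I-LA_\nu)S}\leq\frac1m,\qquad\norm L_\HS^2\leq C\sum_{j\leq\log m}e^{2j}+C\sum_{j\leq m}j^4\leq C'm^5.
\end{equation*}
Taking $m$ of order $\sigma^{-2/7}$ gives $\ell(\Theta)=O(N^{-1/7})$. The first claim follows from \eqref{eq:upper}.

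If $\norm{LA_\nu}\leq D$, then $\norm{LA_\nu z_j}\leq D/j+e^{-j}\norm L$. Since $z_j/j\in\Theta$,
\begin{equation*}
b_\Theta(L)\geq j^{-1}\big(1-D/j-e^{-j}\norm L\big).
\end{equation*}
Take $j=\lceil\log(1/\sigma)\rceil$. For large $N$ we have $2D\leq j\leq\log N$, and \eqref{eq:slow} follows.
\end{proof}

The bound \eqref{eq:slow} applies to the least squares maps of every admissible sequence that satisfies the second condition in \eqref{eq:compat}, with $D=1+D_2$. It applies to the dual least squares method \cite{ehn}, for which $LA_\nu$ is an orthogonal projection. Through \eqref{eq:average}, it also bounds from below the root mean squared error of the spectral learning methods of \cite{bm}, since these satisfy $\norm{\E\hat f}\leq D\norm{f^\dagger}$.

\section{Conclusions}
\label{sec:conclusions}

Up to universal constants, least squares on a finite-dimensional subspace is as accurate as any linear method, for bounded noise, for white noise and for random point evaluations. For a given source set one admissible sequence suffices, and on compact ellipsoids it makes the ML estimator minimax optimal. Conditions such as \eqref{eq:compat} thus describe when a prescribed sequence of subspaces works. They do not limit the problems that projection can solve optimally.

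Our subspaces depend on the operator and on the competing method or source set, and we claim no computational saving. Three questions are left open. The first is the best constant in theorem \ref{thm:learning}(i), which lies between $4$ and $17$; the lower bound comes from a rank-one $K$ and $L=K^+/2$. The second is the exact loss on the classes $\Theta(s,R_0)$, where the factor $\sqrt{\log\log N}$ arises only in the comparison of linear with non-linear estimators. The third is whether theorem \ref{thm:one} has an analogue for losses that are not given by a Hilbert norm.

\end{document}
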